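# Worst-Case Limits of One-Bit Sensing: The Cubic Grid Minimizes the Largest Cell at a Given Hyperplane Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit measurements cut the signal space into cells, and the largest circumradius of a cell limits the worst-case accuracy of every decoder. We prove that, in every dimension, the cubic grid minimizes this radius among all hyperplane arrangements of a given surface density. It also minimizes the largest cell volume. The same method shows that any $N$ hyperplanes leave, in an ellipsoid with semi-axes $\sigma_1,\dots,\sigma_d$, a piece of radius at least $(\sigma_1+\dots+\sigma_d)/(N+d)$. We apply these results to $n_1\times n_2$ matrices of rank at most $r$ in the unit Frobenius ball. Suppose that the sensing matrices have mean energy at most $n_1n_2$ and that, given these matrices, each threshold has density at most $\rho$. Then, under any dependence between thresholds, the expected worst-case error is at least $(1-o(1))\,r(n_1+n_2-r)/(2\rho N)$ as $N\to\infty$ with the other parameters fixed. The constant is attained at full rank when the dither range covers the measurements. For periodic threshold sets, we also show that the mean squared error is at least $3/4$ of that of the grid.

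## I. Introduction

*Recovering a low-rank matrix from comparisons with thresholds* is a basic model of coarse data acquisition. Yeganegi, Eamaz and Soltanalian [1] study a version in which each of $n$ linear measurements is compared with $m$ dithers. Their work belongs to a program that replaces expensive multi-bit converters by an abundance of cheap one-bit samples [2].

Their model also contains the multi-bit converter. A flash converter is a bank of comparators with equally spaced thresholds, so it is the case of few measurements and many dependent dithers. Both architectures can therefore be charged for the same resource, the number $N=nm$ of comparisons. Which use of these comparisons is best? Could some redundant family of directions, with carefully coordinated thresholds, beat uniform quantization in an orthonormal basis?

Uniform recovery guarantees for one-bit matrix sensing appear in [1], [3]. Chen and Yuan [4] attain the error $r(n_1+n_2)/N$, up to logarithmic factors, with an efficient algorithm. The lower bounds in [4]–[8] count the cells of the arrangement. This gives the right order on a Euclidean ball, but it does not identify an optimal arrangement. Baccelli and O'Reilly [9] compare the cubic grid with two Poisson tessellations of the same density. To our knowledge, the optimum over all arrangements has not been determined.

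The closest geometric results are of two kinds. The plank theorems of Bang [10] and Ball [11] find a point far from every hyperplane of an arbitrary arrangement, and so control the *inradius* of a cell. The theorems of Vaaler [12] and of Ball and Prodromou [13] control the volume and the radius of a central section of a cube. Such a section is a cell of an arrangement whose thresholds are equally spaced and aligned.

In this paper, we show that a cell of that size is present in every arrangement. The main observation is that the point selected by Bang's maximization is $\sqrt k$ times as well separated from each intersection of $k$ hyperplanes as Bang's lemma guarantees for a single one. We combine it with the change of coordinates of Lewis [16], an induction modelled on [13], and the dissection of Rogers [14], whose relevance to Vaaler's theorem was pointed out by Karasev [15]. Section II formulates the problem. Section III proves the optimality of the grid and the bounds for ellipsoids, low-rank matrices and mean squared error. Section IV compares our bounds with cell counting, and Section V lists what remains open.

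*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $(t)^+=\max\{t,0\}$. The closed ball of radius $t$ about the origin is $\mathcal B_t$. The circumradius of a set $C$ is $\operatorname{rad}C=\inf_z\sup_{x\in C}\|x-z\|$. We write $G\succ0$ for a symmetric positive definite matrix, and $(d)_k=d(d-1)\cdots(d-k+1)$.

## II. Problem Formulation

Section II-A describes one-bit quantization geometrically. Section II-B specializes it to matrices, and Section II-C introduces the benchmark.

### A. One-Bit Quantization With Arbitrary Thresholds

A signal $x\in\mathbb R^d$ is observed through the bits $\operatorname{sgn}(\langle a_i,x\rangle-\tau_i)$. A sensing vector may be repeated, which covers multiple threshold sequences. The hyperplanes $\{\langle a_i,x\rangle=\tau_i\}$ form an *arrangement* $\mathcal H$, always assumed locally finite. Its *cells* are the components of the complement of these hyperplanes.

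Signals in one cell $C$ produce the same bits. On a signal set $\Omega$, every decoder therefore has worst-case error at least $\operatorname{rad}(C\cap\Omega)$.

We measure the cost of $\mathcal H$ in $\Omega$ by
$$\operatorname{area}(\mathcal H;\Omega)=\sum_{H\in\mathcal H}\operatorname{vol}_{d-1}(H\cap\Omega).$$
This is the natural cost under dithering. If each $\tau_i$ has a density bounded by $\rho$, Fubini's theorem gives
$$\mathbb E\operatorname{area}(\mathcal H;\Omega)\le\rho\operatorname{vol}(\Omega)\sum_i\|a_i\|,\tag{1}$$
whatever the dependence between thresholds. Equality holds for uniform dithers of density $\rho$ that cover the measurement range. The *surface density* of an infinite arrangement is
$$\gamma=\liminf_{R\to\infty}\frac{\operatorname{area}(\mathcal H;\mathcal B_R)}{\operatorname{vol}\mathcal B_R}.$$

### B. One-Bit Low-Rank Matrix Sensing

For $1\le r\le\min\{n_1,n_2\}$, the signal set is, as in [1],
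$$\mathcal K=\{X\in\mathbb R^{n_1\times n_2}:\operatorname{rank}X\le r,\ \|X\|_{\mathrm F}\le1\}.$$
The data are $\operatorname{sgn}(\langle A_i,X\rangle-\tau_i)$ for $i=1,\dots,N$. The best uniform accuracy of this design is
$$e_N=\inf_{\widehat X}\ \sup_{X\in\mathcal K}\|\widehat X-X\|_{\mathrm F},$$
where the decoder $\widehat X$ knows the bits, the sensing matrices and the thresholds.

### C. The Cubic Grid

Uniform quantization of each coordinate with step $\Delta$ has surface density $\gamma=d/\Delta$. Its cells have radius, volume and mean squared error
$$\frac{d^{3/2}}{2\gamma},\qquad\Big(\frac d\gamma\Big)^d,\qquad\frac{d^3}{12\gamma^2},\tag{2}$$
respectively.

## III. Theoretical Guarantees

Section III-A locates a large cell in an arbitrary arrangement. Section III-B deduces the optimality of the grid. Sections III-C to III-E treat a finite budget, low-rank matrices and mean squared error.

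### A. Locating a Large Cell

Given a finite arrangement, a matrix $G\succ0$ and an affine function $\ell$, put
$$\Psi(x)=\frac12\sum_i\frac{|\langle a_i,x\rangle-\tau_i|}{\|Ga_i\|}-\frac12\|G^{-1}x\|^2+\ell(x).\tag{3}$$
Call $x^\star$ a *$G$-peak* if, for some $\ell$, it maximizes $\Psi$ on $x^\star+G\mathcal B_d$. In the coordinates $x=x^\star+Gy$, the hyperplanes are
$$\langle b_i,y\rangle=s_i,\qquad b_i=\pm\frac{Ga_i}{\|Ga_i\|},$$
with signs chosen so that $s_i\ge0$.

**Lemma 1.** *Let $x^\star$ be a $G$-peak. For every set $S$ of at most $d$ indices,*
$$\sum_{i\in S}s_i\ge\frac12\Big\|\sum_{i\in S}b_i\Big\|^2.\tag{4}$$
*Consequently, every point $y$ that lies on $k\le d$ of the hyperplanes satisfies*
$$\|y\|^2\ge k/4.\tag{5}$$
*If $\ell=0$, then $x^\star=-\frac12G\sum_ib_i$.*

*Proof.* Since $|t|/2=(t)^+-t/2$, there is a vector $g$ such that
$$\Psi(x^\star+Gy)-\Psi(x^\star)=\sum_i(\langle b_i,y\rangle-s_i)^+-\frac12\|y\|^2+\langle g,y\rangle.\tag{6}$$
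The sum is nonnegative and $y=0$ is a local maximum, so $g=0$. When $\ell=0$ we have $g=-\frac12\sum_ib_i-G^{-1}x^\star$, which gives the last claim.

Put $v_S=\sum_{i\in S}b_i\in\mathcal B_d$. Evaluating (6) at $v_S$ and keeping only the terms in $S$ gives
$$0\ge\|v_S\|^2-\sum_{i\in S}s_i-\frac12\|v_S\|^2,$$
which is (4).

Now let $\langle b_i,y\rangle=s_i$ for all $i\in I$, where $|I|=k$. For $S\subset I$, inequality (4) reads $2\langle y,v_S\rangle\ge\|v_S\|^2$, that is,
$$\|y\|^2\ge\|y-v_S\|^2.\tag{7}$$
Choose $S\subset I$ uniformly at random. Then $v_S$ is a sum of $k$ independent vectors, each of total variance $1/4$. The mean of the right side of (7) is therefore at least $k/4$. ∎

Taking $k=1$ shows that $x^\star$ lies in a cell, and that this cell contains the interior of $x^\star+G\mathcal B_{1/2}$. This case is a form of Bang's lemma. The cases $k\ge2$ give the following.

**Lemma 2.** *Let $C$ be the cell of a $G$-peak $x^\star$. For every invertible matrix $L$,*
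$$\operatorname{rad}L\big(C\cap(x^\star+G\mathcal B_{\sqrt d/2})\big)\ge\tfrac12\|LG\|_{\mathrm F}.\tag{8}$$
*Moreover,*
$$\operatorname{vol}\big(C\cap(x^\star+G\mathcal B_{d/2})\big)\ge\det G.\tag{9}$$

*Proof.* Let $P=\{y:\langle b_i,y\rangle\le s_i\text{ for all }i\}$. Passing to this closed cell changes neither quantity.

*Radius.* Put $P'=P\cap\mathcal B_{\sqrt d/2}$ and $W=GL^\top LG$. For each $z$, we must find $y\in P'$ with $(y-z)^\top W(y-z)\ge\frac14\operatorname{Tr}W$.

Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W$, and set $w_{d+1}=0$. Let $E_k$ be the span of the first $k$ eigenvectors, with orthogonal projector $\Pi_k$. Define the convex functions
$$f_k(y)=-2\langle Wz,y\rangle+\sum_{j\le k}(w_j-w_{j+1})\|\Pi_jy\|^2,$$
and let $m_k$ be the maximum of $f_k$ on $P'\cap E_k$. Thus $m_0=0$.

The maximum of $f_{k-1}$ on $P'\cap E_k$ is at least $m_{k-1}$ and is attained at an extreme point $y$. Such a point lies either on the boundary of the ball or on at least $k$ hyperplanes. In both cases $\|y\|^2\ge k/4$, using (5) in the second. Hence
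$$m_k\ge m_{k-1}+\frac k4(w_k-w_{k+1}).$$
Summation gives $m_d\ge\frac14\operatorname{Tr}W$. Since $(y-z)^\top W(y-z)=f_d(y)+z^\top Wz$, this proves (8).

*Volume.* Let $Q=P\cap[-\sqrt d/2,\sqrt d/2]^d$, so that $\mathcal B_{1/2}\subset Q\subset\mathcal B_{d/2}$. By (5), each face of $Q$ of codimension $k$ is at distance at least $\sqrt k/2$ from the origin.

For a complete flag of faces $Q=F_0\supset F_1\supset\dots\supset F_d$, let $p_k$ be the point of $F_k$ nearest to the origin. Repeated decomposition into pyramids shows that the nondegenerate simplices $T=\operatorname{conv}(p_0,\dots,p_d)$ tile $Q$. For $i\le j$ we have $p_j\in F_i$, so
$$\langle p_i,p_j\rangle\ge\|p_i\|^2\ge i/4.$$

Let $q_k$ have its first $k$ coordinates equal to $1/2$ and the others zero. Then $\langle q_i,q_j\rangle=i/4$ for $i\le j$. The linear map $q_k\mapsto p_k$ therefore sends $T_0=\operatorname{conv}(q_0,\dots,q_d)$ onto $T$ without decreasing the norm of any point of $T_0$. It follows that
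$$\frac{\operatorname{vol}(T\cap\mathcal B_{1/2})}{\operatorname{vol}T}\le\frac{\operatorname{vol}(T_0\cap\mathcal B_{1/2})}{\operatorname{vol}T_0}=\operatorname{vol}\mathcal B_{1/2}.$$
The equality holds because orthogonal images of $T_0$ tile $[-\frac12,\frac12]^d$. Multiplying by $\operatorname{vol}T$ and summing gives $\operatorname{vol}Q\ge1$, which proves (9). ∎

It remains to choose $G$. We use Lewis's position [16] and include the short proof.

**Lemma 3.** *Let $\nu$ be a finite measure of mass $\gamma$ on the unit sphere, whose support spans $\mathbb R^d$. There is $G\succ0$ with*
$$\int\frac{aa^\top}{\|Ga\|}\,d\nu(a)=G^{-2},\qquad\operatorname{Tr}G^{-1}\le\gamma.$$

*Proof.* Minimize $2\int\sqrt{a^\top\Sigma a}\,d\nu-\log\det\Sigma$ over $\Sigma\succ0$. The integral is at least a positive multiple of $\sqrt{\lambda_{\max}(\Sigma)}$, so a minimizer exists. Its first-order condition is the stated identity for $G=\Sigma^{1/2}$. Multiplying by $G$ and taking traces gives $\operatorname{Tr}G^{-1}=\int a^\top Ga/\|Ga\|\,d\nu\le\gamma$. ∎

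We will also use the inequalities between the means of the eigenvalues:
$$\frac{\|G\|_{\mathrm F}}{\sqrt d}\ge(\det G)^{1/d}\ge\frac d{\operatorname{Tr}G^{-1}},\qquad\lambda_{\min}(G)\ge\frac1{\operatorname{Tr}G^{-1}}.\tag{10}$$
The first two are equalities only when $G$ is a multiple of the identity.

### B. Optimality of the Cubic Grid

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, and let $0<\varepsilon<1$. There is $\gamma_0=\gamma_0(\Omega,\varepsilon)>0$ with the following property. Suppose that $\gamma\ge\gamma_0$ and $\operatorname{area}(\mathcal H;\Omega)\le\gamma\operatorname{vol}\Omega$, and put $\Delta=(1-\varepsilon)d/\gamma$. Then some cell $C$ satisfies*
$$\operatorname{rad}(C\cap\Omega)\ge\frac{\sqrt d}2\Delta,\qquad\operatorname{vol}(C\cap\Omega)\ge\Delta^d,$$
*and $C\cap\Omega$ contains an open ball of radius $\Delta/(2d)$.*

The proof uses Alexandrov's theorem in the following form [18, Section 6.4]. A convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point. The Hessian in that expansion is the density of the absolutely continuous part of its distributional Hessian.

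*Proof.* Finitely many disjoint balls fill all but an arbitrarily small fraction of $\Omega$. In one of them, the area per unit volume exceeds $\gamma$ by at most a factor close to one. By scaling, it therefore suffices to treat the open unit ball.

Suppose that the claim fails for arrangements $\mathcal H_k$ with $\gamma_k\to\infty$. Normalize all sensing vectors to unit length, and choose $\eta\in(0,1)$ with
$$(1-\eta)^{-d}+\eta<(1-\varepsilon)^{-1}.$$
Let $\Omega'$ be the open ball of radius $1-\eta$. Discard the hyperplanes with $|\tau|>1-\eta$, which miss $\Omega'$.

*Passing to a limit.* The area in $\Omega$ of each remaining hyperplane is bounded below, so there are $O(\gamma_k)$ of them. Along a subsequence, the measures
$$\mu_k=\gamma_k^{-1}\sum_{(a,\tau)\in\mathcal H_k}\delta_{(a,\tau)}$$
converge weakly to a finite measure $\mu$. Define a measure on $\Omega'\times\mathbb S^{d-1}$ by
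$$\omega(E\times F)=\int_{a\in F}\operatorname{vol}_{d-1}\big(E\cap\{\langle a,x\rangle=\tau\}\big)\,d\mu(a,\tau).$$
The area of a section of $\Omega$ is continuous on $|\tau|\le1-\eta$, so $\omega$ has mass at most $\operatorname{vol}\Omega$.

Disintegrate $\omega$ over $x$, and write the part lying over the absolutely continuous component of its $x$-marginal as $\nu_x(da)\,dx$. The mass of $\nu_x$ is at most $(1-\eta)^{-d}$ on a set of positive volume.

For $G\succ0$, the function
$$\varphi_G(x)=\frac12\int\frac{|\langle a,x\rangle-\tau|}{\|Ga\|}\,d\mu(a,\tau)$$
is convex. The distributional Hessian of $\frac12|\langle a,x\rangle-\tau|$ is $aa^\top$ times surface measure on the hyperplane. Hence, at almost every $x\in\Omega'$, the function $\varphi_G$ has a second-order expansion with Hessian
$$Q_G(x)=\int\frac{aa^\top}{\|Ga\|}\,d\nu_x(a).$$
Fix a point $x_0$ where this holds for all $G$ with rational entries, and where $\nu_{x_0}$ has mass at most $(1-\eta)^{-d}$.

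*Choosing $G$.* Apply Lemma 3 to $\nu_{x_0}$ plus the uniform measure of mass $\eta$. It gives $G$ with
$$Q_G(x_0)\prec G^{-2},\qquad\operatorname{Tr}G^{-1}<(1-\varepsilon)^{-1}.\tag{11}$$
Both conditions are open, so we may take $G$ rational.

*Finding a peak.* Let $\ell_0$ be the tangent affine function of $\varphi_G$ at $x_0$. By (11), the function
$$\psi(x)=\varphi_G(x)-\ell_0(x)-\tfrac12\|G^{-1}(x-x_0)\|^2$$
has $x_0$ as its unique maximizer on some closed ball $U\subset\Omega'$ centered at $x_0$.

Define $\psi_k$ by replacing $\mu$ with $\mu_k$ in $\varphi_G$, keeping $\ell_0$. These functions are uniformly Lipschitz on $U$ and converge pointwise to $\psi$, so they converge uniformly. Their maximizers $x_k$ on $U$ therefore tend to $x_0$.

Put $G_k=G/\gamma_k$. The function $\gamma_k^2\psi_k$ has the form (3) with matrix $G_k$. For large $k$ we have $x_k+G_k\mathcal B_d\subset U$, so $x_k$ is a $G_k$-peak. Since $\operatorname{Tr}G_k^{-1}\le\gamma_k/(1-\varepsilon)$, Lemmas 1 and 2 and (10) give all three conclusions inside $U$. This contradicts the choice of $\mathcal H_k$. ∎

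On the whole space, the statement is exact.

**Corollary 1.** *Every arrangement in $\mathbb R^d$ with surface density $0<\gamma<\infty$ satisfies*
$$\sup_C\operatorname{rad}C\ge\frac{d^{3/2}}{2\gamma},\qquad\sup_C\operatorname{vol}C\ge\Big(\frac d\gamma\Big)^d.$$
*The cubic grid attains both bounds. Among arrangements invariant under a lattice of full rank, only cubic grids attain the first.*

*Proof.* Fix $\gamma'>\gamma$. There are arbitrarily large balls with area per unit volume at most $\gamma'$. Rescale them to the unit ball and apply Theorem 1. Then let $\varepsilon\to0$ and $\gamma'\to\gamma$. Attainment follows from (2).

For uniqueness, scale so that $\gamma=d$, and suppose that all cells have radius at most $\sqrt d/2$. A lattice-invariant arrangement has finitely many unit normals $a_j$. They span $\mathbb R^d$ because the cells are bounded. The thresholds of $a_j$ form a periodic set, with $\gamma_j$ points per unit length, and $\sum_j\gamma_j=d$.

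Let $\psi_j$ be a periodic function with $\psi_j''=\sum_\tau\delta_\tau-\gamma_j$, the sum running over those thresholds. Take $G$ from Lemma 3 for $\nu=\sum_j\gamma_j\delta_{a_j}$. The function
$$\Psi(x)=\sum_j\frac{\psi_j(\langle a_j,x\rangle)}{\|Ga_j\|}$$
is periodic and has the form (3) on every ball. It attains its maximum, and every maximizer is a $G$-peak. By (8) and (10), $G=I$.

Move any maximizer to the origin, and let $P$ be its closed cell. By (5), all vertices of $P$ have norm at least $\sqrt d/2$. For $z\ne0$, some vertex $y$ has $\langle y,z\rangle\le0$, and hence $\|y-z\|>\sqrt d/2$. The smallest enclosing ball is therefore centered at the origin, and every vertex has norm exactly $\sqrt d/2$.

It follows that (7), and hence (4), is an equality for every set of at most $d$ facets through a vertex. Sets of size one and two show that these facets are at distance $1/2$ and pairwise orthogonal. Along an edge, one normal can then only be replaced by its negative. The edge graph is connected, so $P$ is a unit cube.

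By (6), each facet normal $b_i$ of $P$ is another maximizer of $\Psi$. Its cell is a unit cube centered at $b_i$, which touches the center of that facet. Adjacent cells share a whole facet, so this cube is $P+b_i$. Repeating the argument produces the entire grid. ∎

### C. A Bound for Every Finite Budget

The next result needs neither a limit nor an assumption on the thresholds.

**Theorem 2.** *Let $\mathcal E\subset\mathbb R^d$ be an ellipsoid with semi-axes $\sigma_1,\dots,\sigma_d>0$. Every arrangement of $N$ hyperplanes has a cell $C$ with*
$$\operatorname{rad}(C\cap\mathcal E)\ge\frac{\sigma_1+\dots+\sigma_d}{N+d}.$$

*Proof.* After a translation, write $\mathcal E=L\mathcal B_1$ with $L\succ0$. Pull the arrangement back by $L$, and let $a_i$ be the resulting unit normals.

We use a regularized form of Forster's normalization [17]. With $\alpha=4/(N+d)$, minimize
$$\sum_i\log(a_i^\top\Sigma a_i)+\log\det\Sigma+\alpha\operatorname{Tr}\Sigma^{-1}$$
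over $\Sigma\succ0$. This expression is at least $(N+d-1)\log\lambda_{\min}+\log\lambda_{\max}+\alpha/\lambda_{\min}$, so its sublevel sets are compact. For $G=\Sigma^{1/2}$ and $b_i=\pm Ga_i/\|Ga_i\|$, the first-order condition is
$$\sum_ib_ib_i^\top+I=\alpha G^{-2}.\tag{12}$$
Taking traces gives $\|G^{-1}\|_{\mathrm F}=(N+d)/2$.

Let $x^\star$ be a global maximizer of (3) with $\ell=0$. By Lemma 1, $x^\star=-\frac12G\sum_ib_i$. For a unit vector $u$ and $y\in\mathcal B_{\sqrt d/2}$, the Cauchy–Schwarz inequality and (12) give
$$\begin{aligned}\langle u,x^\star+Gy\rangle&\le\frac12\Big(\sum_i|\langle b_i,Gu\rangle|+\sqrt d\,\|Gu\|\Big)\\&\le\frac{\sqrt{N+d}}2\Big(\sum_i\langle b_i,Gu\rangle^2+\|Gu\|^2\Big)^{1/2}=1.\end{aligned}$$
Thus $x^\star+G\mathcal B_{\sqrt d/2}\subset\mathcal B_1$. By (8), the corresponding piece of $\mathcal E$ has radius at least
$$\frac12\|LG\|_{\mathrm F}\ge\frac{\operatorname{Tr}L}{2\|G^{-1}\|_{\mathrm F}}=\frac{\operatorname{Tr}L}{N+d}.$$
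This completes the proof. ∎

### D. Limits of Uniform Low-Rank Reconstruction

**Theorem 3.** *Let $d=r(n_1+n_2-r)$ and $D=n_1n_2$.*

*(a) Every design with $N$ comparisons has $e_N\ge k/(N+k)$, where $k=r\max\{n_1,n_2\}$.*

*(b) Fix $n_1,n_2,r$ and $\rho>0$. Consider any sequence of random designs with $\mathbb E\|A_i\|_{\mathrm F}^2\le D$, in which each $\tau_i$ has density at most $\rho$ conditionally on the sensing matrices. The thresholds may depend on one another arbitrarily. Then*
$$\liminf_{N\to\infty}N\,\mathbb Ee_N\ge\frac{r(n_1+n_2-r)}{2\rho}.$$

*(c) If $r=\min\{n_1,n_2\}$ and $\rho=1/(2\lambda)$ with $\lambda\ge\sqrt D$, then dithered uniform quantization of the entries attains the bound in (b).*

*Proof.* (a) The matrices supported on $r$ fixed rows, or on $r$ fixed columns, give a $k$-dimensional Euclidean unit ball inside $\mathcal K$. Apply Theorem 2 to this ball, ignoring the comparisons that are constant on its span.

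(b) Fix a matrix $X_0$ of rank $r$ and norm $1/2$. Let $\mathcal T$ be the $d$-dimensional tangent space to the rank-$r$ matrices at $X_0$, and let $a_i$ be the projection of $A_i$ onto $\mathcal T$.

Replacing every $A_i$ by $UA_iV^\top$, with $U,V$ orthogonal, does not change $e_N$. For independent Haar-distributed $U,V$, the mean of $\|a_i\|^2$ becomes $(d/D)\|A_i\|_{\mathrm F}^2$. After a suitable deterministic rotation for each $N$, we may therefore assume
$$\sum_i\mathbb E\|a_i\|\le N\sqrt d.\tag{13}$$

The rank-$r$ matrices form a smooth manifold. For small $\theta\in\mathcal T$ there is thus a matrix $X(\theta)\in\mathcal K$ with
$$\|X(\theta)-X_0-\theta\|_{\mathrm F}\le c\|\theta\|^2,\tag{14}$$
where $c$ depends only on $X_0$. Fix $t>0$ and $\varepsilon\in(0,1)$. Write $\theta=tx/N$, with $x$ in the open unit ball $\Omega$ of $\mathcal T$. For $a_i\ne0$, consider the linearized hyperplanes
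$$\langle A_i,X_0\rangle+\frac tN\langle a_i,x\rangle=\tau_i.$$
Let $\gamma$ be their area per unit volume in $\Omega$, plus $\gamma_0(\Omega,\varepsilon)$. By (1) and (13),
$$\mathbb E\gamma\le\rho t\sqrt d+\gamma_0.\tag{15}$$

Theorem 1 supplies a convex set $C\cap\Omega$ containing a ball of radius $(1-\varepsilon)/(2\gamma)$. Shrink this set by the factor $1-\varepsilon$ about the center of that ball, and call the result $C'$. Then
$$\operatorname{rad}C'\ge\frac{(1-\varepsilon)^2d^{3/2}}{2\gamma},$$
and $C'$ is at distance at least $\varepsilon(1-\varepsilon)/(2\gamma)$ from every linearized hyperplane.

We check that, with probability tending to one, the true bits of $X(tx/N)$ are constant for $x\in C'$. By (15) and Markov's inequality, we may assume $\gamma\le N^{1/4}$. There are two cases.

- Suppose $\|a_i\|>\|A_i\|_{\mathrm F}/\sqrt N$. On $C'$, the linearized measurement differs from $\tau_i$ by at least $\frac12\varepsilon(1-\varepsilon)t\|A_i\|_{\mathrm F}N^{-7/4}$. For large $N$, this exceeds the error $ct^2\|A_i\|_{\mathrm F}N^{-2}$ allowed by (14). The bit is constant.

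- Suppose $\|a_i\|\le\|A_i\|_{\mathrm F}/\sqrt N$. On all of $\Omega$, the true measurement stays within $w_i=\|A_i\|_{\mathrm F}(tN^{-3/2}+ct^2N^{-2})$ of $\langle A_i,X_0\rangle$. The probability that any threshold falls this close is at most $2\rho\sum_i\mathbb Ew_i=O(N^{-1/2})$.

Hence, on an event $F_N$ with $\Pr(F_N)\to1$,
$$Ne_N\ge\frac{t(1-\varepsilon)^2d^{3/2}}{2\gamma}-\frac{ct^2}N.$$
The Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{F_N}/\gamma]\ge\Pr(F_N)^2/\mathbb E\gamma$. With (15),
$$\liminf_{N\to\infty}N\,\mathbb Ee_N\ge\frac{t(1-\varepsilon)^2d^{3/2}}{2(\rho t\sqrt d+\gamma_0)}.$$
Let $t\to\infty$ and then $\varepsilon\to0$.

(c) Measure each entry multiplied by $\sqrt D$. Compare it with $m=\lfloor N/D\rfloor$ equally spaced thresholds, shifted cyclically and uniformly at random in $[-\lambda,\lambda)$. Use any leftover comparisons as repetitions. Each threshold has density $\rho$, and each entry is located in an interval of length at most $2\lambda/(m\sqrt D)$. Decoding to the midpoints gives $e_N\le\lambda/m=(1+o(1))D/(2\rho N)$. At full rank, $d=D$. ∎

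Under the normalization in (b), with a dither range as in (c), entrywise uniform quantization is thus asymptotically optimal for matrices of unrestricted rank. For rank $r$, no design can asymptotically improve on its error $\lambda D/N$ by more than the factor $D/d$.

### E. Mean Squared Error

For the average error we obtain a bound within $1.25$ dB of the grid. It covers every uniformly quantized frame, with arbitrary steps and offsets.

**Theorem 4.** *Let the unit vectors $a_1,\dots,a_n$ span $\mathbb R^d$. Suppose that the thresholds of $a_j$ form a periodic set with $\gamma_j>0$ points per unit length, and put $\gamma=\sum_j\gamma_j$. For $x$ uniform in $\mathcal B_R$, every decoder satisfies*
$$\liminf_{R\to\infty}\mathbb E\|\widehat x-x\|^2\ge\frac{3d+1}{4d}\cdot\frac{d^3}{12\gamma^2}.$$

*Proof.* For a $j$-dimensional polytope $F$, let $M(F)$ be the mean squared distance to its centroid. Decompose $F$ into pyramids with apex at the centroid. The pyramid over a facet $F'$, of height $h$, has relative volume $h\operatorname{vol}F'/(j\operatorname{vol}F)$. Choosing $F'$ with this probability and integrating radially gives
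$$M(F)\ge\frac j{j+2}\,\mathbb E\big[h^2+M(F')\big].\tag{16}$$

The cells have uniformly bounded diameter, so those inside $\mathcal B_R$ have total volume $V=(1-o(1))\operatorname{vol}\mathcal B_R$. Choose one of them, $F_0$, with probability proportional to its volume. Then choose facets $F_1\supset\dots\supset F_d$ successively as above, with heights $h_1,\dots,h_d$. The error of any decoder is at least $(1-o(1))\mathbb EM(F_0)$. By (16),
$$\mathbb EM(F_0)\ge\sum_{k=1}^dw_k\,\mathbb Eh_k^2,\qquad w_k=\frac{(d-k+1)(d-k+2)}{(d+1)(d+2)}.\tag{17}$$

A chain $F_0\supset\dots\supset F_k$ has probability $h_1\cdots h_k\operatorname{vol}F_k/((d)_kV)$. For each $i$, pick a hyperplane that contains $F_i$ but not $F_{i-1}$. The resulting $k$ normals are independent. Given these ordered hyperplanes and $F_k$, there are at most $2^k$ chains.

The intersections of $k$ families with independent normals have $(d-k)$-volume $\gamma_{j_1}\cdots\gamma_{j_k}\|a_{j_1}\wedge\dots\wedge a_{j_k}\|$ per unit volume. Therefore
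$$\mathbb E\frac1{h_1\cdots h_k}\le(1+o(1))\frac{2^k}{(d)_k}\sum_{j_1,\dots,j_k}\gamma_{j_1}\cdots\gamma_{j_k}\|a_{j_1}\wedge\dots\wedge a_{j_k}\|.$$
By the Cauchy–Binet formula, the same sum with squared norms is $k!$ times the $k$th elementary symmetric function of the eigenvalues of $\sum_j\gamma_ja_ja_j^\top$. By Maclaurin's inequality, it is at most $(d)_k(\gamma/d)^k$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\frac1{h_1\cdots h_k}\le\frac{1+o(1)}{\sqrt{t_1\cdots t_k}},\qquad t_i=\frac{d(d-i+1)}{4\gamma^2}.$$
By Jensen's inequality, $\sum_{i\le k}\mathbb E\log(h_i^2/t_i)\ge-o(1)$ for every $k$.

Insert $h_k^2\ge t_k\big(1+\log(h_k^2/t_k)\big)$ into (17). The sequence $w_kt_k$ is positive and decreasing, so summation by parts yields
$$\mathbb EM(F_0)\ge\sum_kw_kt_k-o(1)=\frac{d^2(3d+1)}{48\gamma^2}-o(1).$$
The last step uses $\sum_{j\le d}j^2(j+1)=d(d+1)(d+2)(3d+1)/12$. ∎

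## IV. Comparison With Cell Counting

An arrangement of $N$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}\binom Ni$ cells. On the unit ball, comparing volumes gives a radius of at least $(1-o(1))(d!)^{1/d}/N$ as $N\to\infty$. Theorem 2 gives $d/(N+d)$. The ratio of the two leading constants tends to $e$ as $d$ grows.

For ellipsoids, the difference can be unbounded. Counting sees the geometric mean of the semi-axes, whereas Theorem 2 sees their sum. Consider the Sobolev ellipsoid
$$\Big\{x\in\ell_2:\sum_ii^2x_i^2\le1\Big\}.$$
Its metric entropy at scale $\delta$ is of order $1/\delta$ [19], so $N$ unrestricted bits achieve error $O(1/N)$. Counting cells on the first $k$ coordinates yields no bound above $e/N$, for any $k$. Theorem 2, applied to the first $N$ coordinates, shows that any $N$ nonadaptive linear comparisons have worst-case error at least
$$\frac{\log N}{2N}.$$
More generally, an ellipsoid in $\ell_2$ admits error $O(1/N)$ from such comparisons only if its semi-axes are summable.

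## V. Summary

We proved that the cubic grid minimizes the largest cell radius and the largest cell volume among all hyperplane arrangements of a given surface density. The method also gives a finite-budget bound for ellipsoids and a lower bound for dithered low-rank sensing under arbitrary dependence between thresholds.

Three questions remain open. We have not shown that the constant in Theorem 3(b) is attained when $r<\min\{n_1,n_2\}$. The threshold $\gamma_0$ in Theorem 1 comes from compactness and is not explicit. Finally, we conjecture that the factor $(3d+1)/(4d)$ in Theorem 4 can be replaced by one.
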